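# Time lags for estimating storm duration in a random set max-stable model

Claude

*Autonomous unpublished manuscript*

### Abstract

Pairwise inference for max-stable time series requires a set of time lags, which is usually chosen by simulation or by analogy with Gaussian models. This paper bounds what that choice can achieve for the mean storm duration $\mu$ in Schlather's random set model. We consider one site, gamma durations, exponential correlation and a fixed censoring threshold, with all other parameters fixed and known. The series length tends to infinity first, and then $\mu$ grows. The information per observation on $\log\mu$ is of order $\mu^{-3}$ for a pairwise likelihood with fixed lags, $\mu^{-1}$ for the best lags and non-negative weights, and $\mu^{-1}(\log\mu)^{1/2}$ for the full censored likelihood. To reach order $\mu^{-1}$ throughout $1\le\mu\le L$, a pairwise likelihood needs order $\log L$ lags, and the dyadic and Fibonacci lags of Huser and Davison achieve this. For general pairwise estimating functions the smallest number of lags is $\log_2\log L+O(1)$, attained by an explicit estimator based on the lags $1,2,4,16,256,\ldots$.

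**Keywords:** Composite likelihood; Fisher information; Godambe information; Lag selection; Max-stable process; Random set.

## 1 Introduction

The joint densities of most max-stable processes are intractable, so these models are commonly fitted using pairs of observations (Padoan et al., 2010). In a long series only a few time lags can be afforded. Huser and Davison (2012) met this problem when fitting a space-time version of the random set model of Schlather (2002) and Davison and Gholamrezaee (2012) to hourly rainfall. From calculations for Gaussian autoregressions and moving averages they advised using few pairs, some of them distant, and proposed powers of two or Fibonacci numbers as lags. In their simulations these lags estimated the mean storm duration better than consecutive ones. They stressed that the Gaussian calculations were only analogies. This leaves open how many lags the max-stable model needs, and how much information is lost even with the best choice.

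Davis and Yau (2011) compute pairwise efficiencies for linear time series. For max-stable models, the choice of likelihood terms has been examined by Huser (2013, Chapter 3), Davis et al. (2013), Sang and Genton (2014), Castruccio et al. (2016) and Huser et al. (2022), largely by numerical work or in Gaussian settings. Lindsay et al. (2011), Huang and Ferrari (2017) and Pace et al. (2019) study optimal combinations of component scores, and the last of these shows that optimal weights can be negative. We know of no earlier lower bound on the number of lags needed for a max-stable process, and of no evaluation of the Fisher information for the random set model.

We address both questions for the mean duration $\mu$, at a single site and with the other parameters known. We are interested in storms that last much longer than the correlation within them. The rainfall analysis of Huser and Davison motivates this case: with a different correlation family, they estimated a mean duration of about 37 hours and a temporal correlation scale of one hour. We find that their geometric lags are optimal in number, up to a constant factor, for pairwise likelihood with non-negative weights. However, a difference of joint frequencies at two lags gives the same order of precision from exponentially fewer lags, and no other functions of pairs can save more than a bounded number of further lags.

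Section 2 describes the model and Section 3 the measures of information. The results are stated in Section 4, and their limitations are discussed in Section 5. Proofs are given in the Appendix.

## 2 Random set model

### 2.1 Storm representation

Fix a threshold $u>0$, a shape parameter $k>0$ and a correlation $r\in[0,1)$. Let $\delta$ be gamma with shape $k$ and mean one, and let $\varepsilon(t)$, $t\in\mathbb Z$, be a standard Gaussian sequence with correlation function $r^{|h|}$. A storm $\phi=(v,\tau,D,\varepsilon)$ has inverse size $v>0$, starting time $\tau\in\mathbb R$ and duration $D=\mu\delta$. It is active on $[\tau,\tau+D)$, and its value at time $t$ is
$$
\phi(t)=v^{-1}\max\{0,\varepsilon(t)\}\,I(\tau\le t<\tau+D).
$$
The storms form a Poisson process $\Pi$ with intensity
$$
\nu(d\phi)=\kappa\,dv\;\mu^{-1}d\tau\;\Pr(dD)\Pr(d\varepsilon),\qquad \kappa=(2\pi)^{1/2}/u .
$$
Then $Z_t=u\sup_{\phi\in\Pi}\phi(t)$ is Schlather's random set process with unit Fréchet margins. Huser and Davison use exponential correlation in their simulations and gamma durations in their application. We observe the censored values $Y_t=\max(1,Z_t/u)$, and write $B_t=I(Y_t=1)$.

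The unknown parameter is $\theta=\log\mu$, and all bounds concern $\mu\ge1$. The letters $c$ and $C$ denote positive constants that may change between lines and, unless otherwise stated, depend only on $u$, $k$ and $r$. We write $x\asymp y$ if $cy\le x\le Cy$.

### 2.2 Censored pairwise density

Define
$$
A(x)=\mathrm E(\delta-x)_+,\qquad a(x)=x\Pr(\delta>x),\qquad \omega(x)=xe^{-kx/4}.
$$
The normalized overlap of the random set at lag $h\ge1$ is $\alpha_h=A(h/\mu)$, and $d\alpha_h/d\theta=a_h=a(h/\mu)$. We also put $\omega_h=\omega(h/\mu)$.

Write $\alpha=\alpha_h$, $\rho=r^h$ and $d=(y_1^2-2\rho y_1y_2+y_2^2)^{1/2}$. By equation (4) of Huser and Davison (2012), $\Pr(Y_0\le y_1,Y_h\le y_2)=e^{-V}$ for $y_1,y_2\ge1$, where
$$
V=\frac1{uy_1}+\frac1{uy_2}-\alpha R,\qquad R=\frac{y_1+y_2-d}{2uy_1y_2}.
$$
Let $\pi_1=\{1+(\rho y_1-y_2)/d\}/2$, define $\pi_2$ symmetrically, and let $\lambda=(1-\rho^2)/(2ud^3)$. The censored density is symmetric in its arguments and equals
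$$
p_h(y_1,y_2)=e^{-V}\times
\begin{cases}
1,&y_1=y_2=1,\\
(1-\alpha\pi_1)/(uy_1^2),&y_1>y_2=1,\\
\alpha\lambda+(1-\alpha\pi_1)(1-\alpha\pi_2)/(uy_1y_2)^2,&y_1,y_2>1.
\end{cases}\tag{1}
$$
We write $s_h=\partial\log p_h/\partial\alpha$ and $i_h=\mathrm E\{s_h(Y_0,Y_h)^2\}$. The score of a pair for $\theta$ is $a_hs_h$.

## 3 Inference

Let $\mathcal K$ be a finite set of positive integers. A *pairwise estimating function* with lags $\mathcal K$ is the centred sum over $t$ of
$$
U_t=\sum_{h\in\mathcal K}f_h(Y_t,Y_{t+h}),
$$
where each term has a finite moment of some order above two. The $f_h$ are otherwise arbitrary and may depend on $\mu$. The sensitivity, variability and Godambe information per observation are
$$
J=\sum_{h\in\mathcal K}a_h\mathrm E(f_hs_h),\qquad
K=\lim_{T\to\infty}T^{-1}\operatorname{var}\sum_{t=1}^TU_t,\qquad G=J^2/K,
$$
with $0/0=0$. Thus $J$ is the derivative of $\mathrm E(U_0)$ with respect to $\theta$ when the $f_h$ are held fixed.

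By Corollary 2.2 of Dombry and Eyi-Minko (2012), the $\beta$-mixing coefficient of $Z$ at distance $n$ is at most $4\sum_{h\ge n}h\alpha_h$, which decays geometrically. Hence $K$ exists and the central limit theorem holds for $U_t$. Under the usual smoothness conditions the associated estimator has asymptotic variance $1/(TG)$.

A *pairwise likelihood* corresponds to $f_h=w_ha_hs_h$, with weights $w_h\ge0$ that are not all zero. When $w_h=1$, the quantity $1/G$ is the sandwich variance in Theorem 1 of Huser and Davison (2012).

Finally, let $I_T$ be the Fisher information on $\theta$ in $(Y_1,\ldots,Y_T)$. We denote the lower and upper limits of $I_T/T$ as $T\to\infty$ by $\underline I(\mu)$ and $\overline I(\mu)$.

## 4 Efficiency bounds

### 4.1 Pairwise likelihood

The constants in the first result do not depend on the lags, their number or their weights.

**Theorem 1.** *Every pairwise likelihood with non-negative weights satisfies*
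$$
\frac c\mu\left(\frac{\sum w_ha_h^2}{\sum w_h\omega_h}\right)^2\le G\le\frac C\mu\max_{h\in\mathcal K}\omega_h^2. \tag{2}
$$
*If no lag exceeds $\mu$, then*
$$
G\asymp\frac1{\mu^3}\left(\frac{\sum w_hh^2}{\sum w_hh}\right)^2. \tag{3}
$$

The supremum of $G$ over all pairwise likelihoods is therefore of order $\mu^{-1}$, and reaching this order requires a lag comparable to $\mu$. Any fixed set of lags gives only $\mu^{-3}$, although a single lag identifies the parameter.

Expression (3) also shows that extra pairs can do unbounded harm. The single lag $\lfloor\mu\rfloor$ gives $G\asymp\mu^{-1}$, but adding all lags up to $\mu^{2/3}$, with equal weights, reduces this to $\mu^{-5/3}$.

### 4.2 General functions of pairs

Pairs at short lags contain more information than their likelihood extracts.

**Theorem 2.** *(a) Every pairwise estimating function satisfies*
$$
G\le C\sum_{h\in\mathcal K}\omega_h^2 .
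$$
*(b) There is a constant $c_0\in(0,1)$ such that, if $1\le h'\le c_0h$, $h\le\mu$ and $\mu r^{h'}\le1$, the choice*
$$
U_t=B_tB_{t+h'}-B_tB_{t+h} \tag{4}
$$
*satisfies $G\ge c\min(h^2/\mu^2,\,1/\mu)$.*

The two parts agree in order when $h\le\mu^{1/2}$. The intuition behind (4) is that the storms present at a given time shift the local mean of a pair statistic for a period of order $\mu$. This shift is nearly the same at both lags, so it cancels in the difference. Any $h$ between $\mu^{1/2}$ and $\mu$ then gives information of order at least $\mu^{-1}$. Differencing across scales is the idea of the two-scales volatility estimator of Zhang et al. (2005).

### 4.3 Number of lags

Since $\mu$ is unknown, the lags must serve for a range of values. Given $\epsilon>0$ and $L\ge4$, call $\mathcal K$ *adequate* for a class of estimating functions if, for every $\mu\in[1,L]$, some member of the class with lags in $\mathcal K$ has $G\ge\epsilon/\mu$.

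**Theorem 3.** *There is $\epsilon_0>0$ such that the following hold for each fixed $\epsilon\in(0,\epsilon_0]$ as $L\to\infty$. The implied constants may depend on $\epsilon$.*

*(a) For pairwise likelihoods with non-negative weights, the smallest adequate set has size of order $\log L$. The powers of two up to $L$ are adequate with equal weights, and so are the Fibonacci numbers up to $L$.*

*(b) For general pairwise estimating functions, the smallest adequate set has size $\log_2\log L+O(1)$. The set*
$$
\{1\}\cup\{2^{2^j}:j\ge0,\ 2^{2^j}\le L\} \tag{5}
$$
*is adequate. Moreover, there is one estimator $\hat\theta$, computed from the averages of $B_tB_{t+h}$ at these lags, such that for every $\mu\in[1,L]$ the limit of $T^{1/2}(\hat\theta-\theta)$ is centred normal with variance at most $C\mu$.*

A similar contrast between geometric and doubly exponential grids occurs, for different reasons, in batched bandit problems (Perchet et al., 2016).

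### 4.4 Comparison with the full likelihood

The order of the Fisher information can be found without evaluating the likelihood.

**Theorem 4.** *With $\kappa=(2\pi)^{1/2}/u$,*
$$
\kappa\le\liminf_{\mu\to\infty}\frac{\mu\,\underline I(\mu)}{(\log\mu)^{1/2}}
\le\limsup_{\mu\to\infty}\frac{\mu\,\overline I(\mu)}{(\log\mu)^{1/2}}\le2^{1/2}(k+1)\kappa .
$$

By Theorems 1 and 4, the efficiency $G/\underline I$ of the best pairwise likelihood is of order $(\log\mu)^{-1/2}$. It therefore tends to zero however the lags and non-negative weights are chosen. The proof locates the missing information. A small storm rarely crosses the threshold, but if it lasts long enough its arrival can be detected as a change in the exceedance rate. Order $(\log\mu)^{1/2}$ such arrivals occur in each period of length $\mu$.

## 5 Discussion

For the model studied here, geometric lags are as economical as pairwise likelihood allows, up to a constant factor. Further savings require a different estimating function, and Theorem 3 determines them up to a bounded number of lags.

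The results concern an exactly max-stable series at one site, with known margins and known $k$ and $r$. They take $T\to\infty$ before $\mu\to\infty$, and the constants are not uniform in $u$, $k$ or $r$. They therefore do not rank particular lag sets in a finite sample.

Two gaps remain. The constants in Theorem 4 differ by a factor $2^{1/2}(k+1)$. Also, we have not determined whether general pairwise estimating functions can exceed the order $\mu^{-1}$ used as the benchmark in Theorem 3. By the Cramér–Rao inequality and Theorem 4, they can gain at most a factor of order $(\log\mu)^{1/2}$.

## Appendix

### A Preliminaries

**Poisson functionals.** Let $\Delta_\phi F$ be the change in a square-integrable function $F$ of $\Pi$ when the storm $\phi$ is added. If $N=\sum_{\phi\in\Pi}g(\phi)$ with $g\in L^1(\nu)\cap L^2(\nu)$, Mecke's formula gives
$$
\operatorname{cov}(F,N)=\int g\,\mathrm E(\Delta_\phi F)\,d\nu,\qquad \operatorname{var}N=\int g^2d\nu. \tag{6}
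$$
The Poincaré inequality states that
$$
\operatorname{var}F\le\int\mathrm E\{(\Delta_\phi F)^2\}\,d\nu. \tag{7}
$$
The perturbation formula states that, if $F$ is bounded and a finite intensity depends affinely on a parameter with derivative $\dot\nu$, then $\mathrm E(F)$ has derivative $\int\mathrm E(\Delta_\phi F)\,d\dot\nu$. See Last and Penrose (2017, Chapters 4, 18 and 19), and Costacèque-Cecchi and Decreusefond (2025) for earlier uses of (7) for max-stable laws.

**Durations.** The gamma distribution satisfies $\Pr(\delta>x)\le CA(x)$ and $A(x)\le Ce^{-kx/2}$. Hence
$$
a(x)\le CxA(x),\qquad a(x)A(x)^{-1/2}\le C\omega(x). \tag{8}
$$
On $(0,1]$ we have $A(x)\asymp1$ and $a(x)\asymp\omega(x)\asymp x$.

**Scores.** In the three cases of (1), $s_h-R$ equals, respectively,
$$
0,\qquad-\frac{\pi_1}{1-\alpha\pi_1},\qquad
\frac{(uy_1y_2)^2\lambda-\pi_1(1-\alpha\pi_2)-\pi_2(1-\alpha\pi_1)}{\alpha(uy_1y_2)^2\lambda+(1-\alpha\pi_1)(1-\alpha\pi_2)}. \tag{9}
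$$
As $y_2/y_1$ goes from zero to infinity, $\pi_1$ decreases from $(1+\rho)/2$ to zero, so $1-\alpha\pi_j\ge(1-r)/2$. Also $0\le R\le1/u$, $0\le V\le2/u$ and $\lambda\asymp(y_1+y_2)^{-3}$. It follows that
$$
|s_h(y_1,y_2)|\le C\min(1/\alpha_h,y_1,y_2),\qquad c\le i_h\le C/\alpha_h. \tag{10}
$$
The upper bound on $i_h$ uses $\Pr(Y_0>y)\le1/(uy)$. The lower bound comes from the atom at $(1,1)$, where $R\ge(1-2^{-1/2})/u$. Since the margins do not involve $\alpha$,
$$
\mathrm E(s_h\mid Y_0)=\mathrm E(s_h\mid Y_h)=0. \tag{11}
$$

**Conditioning on the random sets.** Let $\mathcal E$ be generated by the components $(v,\tau,D)$ of all storms. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Then
$$
F_t=\mathrm E(B_t\mid\mathcal E)=\prod_{\phi\text{ active at }t}\Phi(v).
$$
Given $\mathcal E$, the variable $B_t$ is a function of the vector of all the Gaussian values at time $t$. These vectors form a stationary Markov chain. By the Hermite expansion, its transition operator has norm $r$ on centred square-integrable functions. Two $[0,1]$-valued functions of its past and future, separated by $l$ steps, therefore have covariance at most $r^l$ in modulus.

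For such a chain, an average of $n$ possibly different $[0,1]$-valued functions of successive states deviates from its mean by more than $y$ with probability at most
$$
2\exp\{-2ny^2(1-r)/(1+r)\}; \tag{12}
$$
see Fan et al. (2021, Theorem 1).

### B Proof of Theorem 1

**Step 1: upper bound on the variability.** Consider one lag $h$ and a function with $|f|\le\min(1/\alpha_h,y_1,y_2)$. Adding a storm changes at most $2(D+1)$ of the terms $f(Y_t,Y_{t+h})$. By (7), the Cauchy–Schwarz inequality and stationarity,
$$
K\le\int2(D+1)\,\mathrm E[\{\Delta_\phi f(Y_0,Y_h)\}^2]\,d\nu .
$$
The squared increment is at most
$$
4\sum_{t\in\{0,h\}}I\{\phi(t)>1\}\left[\min(1/\alpha_h,Y_t)^2+\min\{1/\alpha_h,\phi(t)\}^2\right].
$$
On $\{\phi(t)>1\}$, the joint intensity of $\phi(t)$ and $D$ is the product of $dy/(uy^2)$ and the size-biased duration law, which has mean $\mu(k+1)/k$. Therefore
$$
K\le C\mu/\alpha_h. \tag{13}
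$$
For a pairwise likelihood, (8), (10), (13) and Minkowski's inequality give $K^{1/2}\le C\mu^{1/2}\sum w_h\omega_h$. Since $J=\sum w_ha_h^2i_h\ge c\sum w_ha_h^2$, the lower bounds in (2) and (3) follow.

**Step 2: the mean effect of one storm.** With $\varepsilon$ independent of $\Pi$, define
$$
e_{1h}(v)=\mathrm E\,s_h\{Y_0\vee\varepsilon(0)/v,\,Y_h\},\qquad
e_{2h}(v)=\mathrm E\,s_h\{Y_0\vee\varepsilon(0)/v,\,Y_h\vee\varepsilon(h)/v\}.
$$
Since $\mathrm E(s_h)=0$, these are the mean increments caused by a storm active at one or both times. We claim that there are positive constants $v_0,v_1,x_0$ such that
$$
\kappa\int_0^{v_1}(e_{2h}-2e_{1h})\,dv\ge i_h/2, \tag{14}
$$
$$
|e_{1h}(v)|\le C\alpha_h/v, \tag{15}
$$
$$
\max\{e_{1h}(v),e_{2h}(v)\}\le-1/8\qquad\text{if }v\le2v_0\text{ and }h\le x_0\mu. \tag{16}
$$

For (14), retain only the storms exceeding one at time $0$ or $h$; they have finite intensity. The intensity of those active at both times is proportional to $\alpha$, and that of those active at just one is proportional to $1-\alpha$. Apply the perturbation formula to the bounded function $s_h$, held fixed. This gives
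$$
i_h=\kappa\int_0^\infty(e_{2h}-2e_{1h})\,dv.
$$
A joint exceedance is caused by one storm or by two, so $\Pr(Y_0>y,Y_h>y)\le\alpha/(uy)+(uy)^{-2}$. Hence $\mathrm E\min(1/\alpha,Y_0,Y_h)\le C$. With $M=\varepsilon(0)\vee\varepsilon(h)$, the increments vanish unless $M>v$, and (10) yields
$$
|e_{jh}(v)|\le Cv^{-1}\mathrm E\{MI(M>v)\}\le Cv^{-1}e^{-v^2/2}.
$$
As $i_h\ge c$, a large enough constant $v_1$ gives (14).

For (15), fix $z>1$. For $y\ge1$ put $H_0(y)=e^{-V(z,y)}$ and $H_1(y)=H_0(y)\{1-\pi_1(z,y)\}$, and set both to zero for $y<1$. These functions are non-decreasing and bounded by one. The conditional distribution function of $Y_h$ given $Y_0=z$ is proportional to $(1-\alpha)H_0+\alpha H_1$. Two applications of (11) give
$$
\mathrm E\,s_h(Y_0\vee z,Y_h)=\int s_h(z,y)\,dH_0(y)=\alpha\int s_h(z,y)\,d(H_0-H_1)(y).
$$
By (10) this is at most $C\alpha z$ in modulus. The left side vanishes for $z\le1$, and averaging over $z=\varepsilon(0)/v$ proves (15).

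For (16), take $\alpha\in[1/2,1]$ and $\rho\in[0,r]$, so that $s_h$ is uniformly bounded. Put
$$
\beta=\frac{1+\rho}{2-\alpha(1+\rho)}\ge\frac12,\qquad
P=\Pr\{\varepsilon(0)>0,\varepsilon(h)>0\}=\frac12-\frac{\arccos\rho}{2\pi}.
$$
By (9), $s_h\to-\beta$ when one argument tends to infinity and the other stays bounded. Also $s_h\to1/\alpha$ when both tend to infinity with their ratio bounded away from zero and infinity. These limits are uniform in $(\alpha,\rho)$, and the univariate laws of $Y_t$ and $\varepsilon(t)$ are fixed. Thus, uniformly as $v\to0$,
$$
e_{1h}(v)\to-\beta/2\le-1/4,\qquad e_{2h}(v)\to P/\alpha-(1-2P)\beta .
$$
Concavity gives $\arccos\rho\ge\pi(1-\rho)/2$, so $P\le(1+\rho)/4$. At $\alpha=1$ the second limit is therefore at most $(1+\rho)/4-(1+\rho)/2\le-1/4$. By uniform continuity, we can choose $x_0\in(0,1/2)$ so that this limit is at most $-1/5$ whenever $\alpha\ge A(x_0)$. A small enough $v_0$ then gives (16).

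**Step 3: lower bound on the variability.** Write $x_h=h/\mu$. Let $N$ be the sum of a function $g(v,\delta)$ over the storms whose active period meets $[1,T+\max\mathcal K]$. For a given pair of times at lag $h$, the starting times of storms covering both have length $(D-h)_+$, and those covering exactly one have length $2\min(D,h)$. Apply (6) to $F=\sum_{t=1}^TU_t$, use $\operatorname{cov}(F,N)^2\le\operatorname{var}F\operatorname{var}N$, and let $T\to\infty$. We obtain
$$
\left|\sum_hw_ha_h\int\mathrm E\Big[g(v,\delta)\big\{(\delta-x_h)_+e_{2h}(v)+2\min(\delta,x_h)e_{1h}(v)\big\}\Big]dv\right|
\le\left\{\frac K{\kappa\mu}\int\mathrm E\,g(v,\delta)^2dv\right\}^{1/2}. \tag{17}
$$

Let $q(\delta)=e^{k\delta/4}-\mathrm E(\delta e^{k\delta/4})$, so that $\mathrm E(q^2)<\infty$ and $\mathrm E(\delta q)=0$. Define
$$
b(x)=\mathrm E\{q(\delta)(\delta-x)_+\}=-\mathrm E\{q(\delta)\min(\delta,x)\}.
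$$
Under the size-biased law of $\delta$, this is the covariance of $q(\delta)$ and $(1-x/\delta)_+$. Both are non-decreasing and non-constant, so $b(x)>0$ for $x>0$. Moreover $b$ is continuous and $b(x)\ge q(x)A(x)$. Hence
$$
b(x)\ge ce^{kx/4}A(x),\qquad x\ge x_0. \tag{18}
$$
Put
$$
\Sigma_1=\sum_{x_h\le x_0}w_ha_h,\qquad\Sigma_2=\sum_{x_h>x_0}w_ha_hi_hb(x_h).
$$
First take $g=q(\delta)I(v\le v_1)$ in (17). By (14), every term is at least $w_ha_hi_hb(x_h)/(2\kappa)$, so $\Sigma_2\le C(K/\mu)^{1/2}$.

Next take $g=I(v_0\le v\le2v_0,\ \delta\le x_0)$. By (16), the lags with $x_h\le x_0$ contribute at most $-c\Sigma_1$. For the other lags $(\delta-x_h)_+=0$ on the support of $g$. By (15), (18) and $i_h\ge c$, they contribute at most $C\Sigma_2$ in modulus. Consequently
$$
\Sigma_1+\Sigma_2\le C(K/\mu)^{1/2}.
$$

Finally, $a_hi_h\le C\omega_h$ when $x_h\le x_0$, while (8) and (18) give $a_h\le C\omega_hb(x_h)$ when $x_h>x_0$. Thus $J\le C(\Sigma_1+\Sigma_2)\max_h\omega_h$, which proves the upper bound in (2). If all $x_h\le1$, then $J\asymp\sum w_hx_h^2$ and $\Sigma_1+\Sigma_2\ge c\sum w_hx_h$, which proves the upper bound in (3). ∎

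### C Proof of Theorem 2

**Part (a).** The covariance operator of $\varepsilon$ is bounded below by $\sigma^2=(1-r)/(1+r)$. We may therefore write $\varepsilon=\bar\varepsilon+\sigma\zeta$ for each storm, where $\bar\varepsilon$ is Gaussian and $\zeta$ is independent standard Gaussian white noise. Let $\mathcal G$ be generated by $\mathcal E$ and all the $\bar\varepsilon$. Given $\mathcal G$, the $Y_t$ are independent. Replacing each $\zeta$ by an independent copy gives sequences $\varepsilon'$ and a conditionally independent copy $Y'$ of $Y$.

Apply the Hoeffding decomposition to $\sum_tU_t$ conditionally on $\mathcal G$. Each pair of times occurs in at most one summand. Keeping only the second-order components gives
$$
K\ge\frac14\sum_h\mathrm E\big[\{f_h(Y_0,Y_h)-f_h(Y_0',Y_h)-f_h(Y_0,Y_h')+f_h(Y_0',Y_h')\}^2\big]. \tag{19}
$$
On the event $Y_0'=Y_h'=1$, the expression in braces is $\tilde f_h(Y_0,Y_h)$, where
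$$
\tilde f_h(y_1,y_2)=f_h(y_1,y_2)-f_h(1,y_2)-f_h(y_1,1)+f_h(1,1).
$$
This function vanishes unless both arguments exceed one. We show that
$$
\Pr(Y_0'=Y_h'=1\mid Y_0,Y_h)\ge c\qquad\text{on }\{Y_0>1,Y_h>1\}. \tag{20}
$$

Call a storm *quiet* if $\varepsilon'(0)\le0$ and $\varepsilon'(h)\le0$. The remaining storms are independent of the quiet ones. With probability at least $e^{-4/u}$, none of them exceeds one at time $0$ or $h$ in either copy. In that case $Y_0'=Y_h'=1$, and the quiet storms determine $(Y_0,Y_h)$.

The covariance matrix of $\{\varepsilon(0),\varepsilon(h),\varepsilon'(0),\varepsilon'(h)\}$ has eigenvalues in $[\sigma^2,4]$, so this vector has density at least $c$ on $[-1,1]^4$. Quiet storms with values $(y_1,y_2)$ at times $(0,h)$ thus have intensity density at least
$$
c\alpha\int_0^{1/(y_1+y_2)}v^2dv\ge c\alpha(y_1+y_2)^{-3}.
$$
Those with values $(y_1,0)$ have intensity density at least $c\int_0^{1/y_1}v\,dv\ge cy_1^{-2}$, and similarly for $(0,y_2)$. The quiet storms exceeding one at either time have total intensity at most $2/u$. Considering the configurations with exactly one or two of them, we see that the density of $(Y_0,Y_h)$ jointly with $\{Y_0'=Y_h'=1\}$ is at least
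$$
c\{\alpha(y_1+y_2)^{-3}+(y_1y_2)^{-2}\}\ge c\,p_h(y_1,y_2),\qquad y_1,y_2>1.
$$
This proves (20), and (19) now gives $K\ge c\sum_h\mathrm E(\tilde f_h^2)$.

By (1), $\Pr(Y_h=1\mid Y_0)\ge c$, and symmetrically, so $f_h(Y_0,1)$ and $f_h(1,Y_h)$ are square-integrable. Then (11) gives $\mathrm E(f_hs_h)=\mathrm E(\tilde f_hs_h)$. The Cauchy–Schwarz inequality, (8) and (10) yield
$$
J^2\le\sum_ha_h^2i_h\sum_h\mathrm E(\tilde f_h^2)\le CK\sum_h\omega_h^2 .
$$

**Part (b).** For $1\le j\le\mu$, the derivative of $\mathrm E(B_0B_j)$ with respect to $\theta$ is $a_jR(1,1)e^{-V(1,1)}\asymp j/\mu$. Hence $|J|\ge ch/\mu$ if $c_0$ is small enough. It remains to show that
$$
K\le C(1+h^2/\mu). \tag{21}
$$
Below, $j$ stands for either $h'$ or $h$.

We first bound the variance conditional on $\mathcal E$. If $0<l<j$, the times $t,t+l,t+j,t+j+l$ have gaps $l,j-l,l$. Factorize the conditional expectations across these gaps using the covariance bound in Appendix A; for $l\ge j$ use that bound directly. In both cases,
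$$
|\operatorname{cov}(B_tB_{t+j},B_{t+l}B_{t+l+j}\mid\mathcal E)|\le4r^l+r^{|l-j|},
$$
with $0^0=1$. Summation gives $\operatorname{var}(\sum_{t=1}^TU_t\mid\mathcal E)\le CT$.

For the conditional mean, let $Q_{t,j}=(F_{t+j}-F_t)^2$ and $\xi_{t,j}=\operatorname{cov}(B_t,B_{t+j}\mid\mathcal E)$. Then
$$
\mathrm E(U_t\mid\mathcal E)=\tfrac12(F_{t+h'}^2-F_{t+h}^2)+(\xi_{t,h'}-\xi_{t,h})+\tfrac12(Q_{t,h}-Q_{t,h'}).
$$
The first term telescopes when summed over $t$ and does not contribute to $K$. We apply (7) to the other two, regarded as functions of the points $(v,\tau,D)$.

We have $|\xi_{t,j}|\le r^j$ and $|\Delta_\phi\xi_{t,j}|\le4\bar\Phi(v)$, so $(\Delta_\phi\xi_{t,j})^2\le8r^j\bar\Phi(v)$. At most $2(D+1)$ values of $t$ are affected by one storm. Therefore
$$
\limsup_{T\to\infty}T^{-1}\operatorname{var}\sum_{t=1}^T\xi_{t,j}\le C\mu^{-1}\mathrm E\{(D+1)^2\}\,r^j\le C\mu r^j\le C.
$$

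Now add a storm with active period $H=[\tau,\tau+D)$. For at most $2j$ integers $t$, exactly one of $t$ and $t+j$ lies in $H$, and then $|\Delta_\phi Q_{t,j}|\le2\bar\Phi(v)$. If both lie in $H$, then $Q_{t,j}$ is multiplied by $\Phi(v)^2$, so
$$
|\Delta_\phi Q_{t,j}|\le2\bar\Phi(v)|F_{t+j}-F_t|.
$$
Let $W$ be the sum of $\bar\Phi(v')$ over all starts and ends in $H$ of storms of $\Pi$, where $v'$ is the inverse size of the storm concerned. Then $W$ bounds the total variation of $F$ on $H$, and
$$
\sum_t|\Delta_\phi Q_{t,j}|\le2j\bar\Phi(v)(2+W).
$$
The starts and the ends each form a Poisson process with intensity $\kappa\mu^{-1}dv'\,dt$, so $\mathrm E(W^2)\le C(1+D/\mu)^2$ for given $H$. By (7),
$$
\limsup_{T\to\infty}T^{-1}\operatorname{var}\sum_{t=1}^TQ_{t,j}\le Cj^2/\mu .
$$
This proves (21). ∎

### D Proof of Theorem 3

**Part (a).** By the upper bound in (2), adequacy requires that every $\mu\in[1,L]$ have a lag with $|\log h-\log\mu|\le C_\epsilon$. Thus $|\mathcal K|\ge(\log L)/(2C_\epsilon)$.

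Conversely, in each of the two proposed sets the ratios of successive lags lie in $[3/2,2]$. Hence $\sum\omega_h\le C$, and some lag lies in $[\mu/2,\mu]$, so that $\sum a_h^2\ge c$. The lower bound in (2) gives $G\ge c/\mu$.

**Part (b), lower bound.** Here constants may depend on $\epsilon$. Let $\mathcal K=\{h_1<h_2<\cdots\}$ be adequate. Theorem 2(a) gives $\sum\omega_h^2\ge2c_1/\mu$ on $[1,L]$, for some $c_1>0$. Since $\omega(x)^2\le Ce^{-kx/4}$, all the integers above $(12/k)\mu\log\mu$ together contribute at most $C\mu^{-2}$ to this sum. For a large constant $\mu_0$, therefore,
$$
\sum_{h\in\mathcal K,\ h\le(12/k)\mu\log\mu}h^2\ge c_1\mu,\qquad\mu_0\le\mu\le L. \tag{22}
$$
Put $\mu_j=\mu_0+(h_1^2+\cdots+h_j^2)/c_1$ and $l_j=\log\mu_j$. If $\mu_j\le L$, the first $j$ lags do not suffice for (22) at $\mu_j$. So $h_{j+1}$ exists and is at most $(12/k)\mu_jl_j$. Provided $\mu_0$ is large enough,
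$$
l_{j+1}\le2l_j+2\log l_j+C\le2l_j+\tfrac14l_j^{1/2}\le3l_j .
$$
As $1/4+3^{1/2}<2$, it follows that $l_{j+1}+l_{j+1}^{1/2}\le2(l_j+l_j^{1/2})$. The first $j$ with $\mu_j>L$ thus satisfies $j\le|\mathcal K|$ and $\log L\le C2^j$. Hence $|\mathcal K|\ge\log_2\log L-C$.

**Part (b), construction.** The set (5) has at most $\log_2\log_2L+2$ elements. Now write $h_j=2^{2^j}$. Choose $j_0\ge1$ so that $h_{j-1}\le c_0h_j$ and $2h_j^2r^{h_{j-1}}\le1$ for all $j\ge j_0$.

For $j\ge j_0$ with $h_j\le L$, let $U^{(j)}$ be (4) with lags $h_{j-1}$ and $h_j$, and let $O_j=(h_j,2h_j^2)$. Theorem 2(b) gives $G\ge c/\mu$ on $O_j$. Let $U^{(0)}_t=B_tB_{t+1}$ and $O_0=(0,2h_{j_0})$. For $\mu\ge1$ in $O_0$ this statistic has $J\ge c$ and, by (13), $K\le C$. These intervals cover $[1,L]$, which proves adequacy.

Let $\bar U^{(j)}$ be the sample average of $U^{(j)}_t$ and $m_j(\theta)$ its expectation. Since $m_0'>0$, the solution $\tilde\theta$ of $m_0(\theta)=\bar U^{(0)}$ exists with probability tending to one and is $T^{1/2}$-consistent. Take a continuous partition of unity $(\chi_j)$ subordinate to the $O_j$, and set
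$$
\hat\theta=\tilde\theta+\sum_j\chi_j(e^{\tilde\theta})\,\frac{\bar U^{(j)}-m_j(\tilde\theta)}{m_j'(\tilde\theta)},
$$
omitting terms with zero weight and defining $\hat\theta$ arbitrarily where the formula does not apply. Taylor expansion gives
$$
\hat\theta-\theta=\sum_j\chi_j(\mu)\frac{\bar U^{(j)}-m_j(\theta)}{m_j'(\theta)}+o_p(T^{-1/2}).
$$
The central limit theorem applies to this sum. Each ratio with positive weight has asymptotic variance at most $C\mu/T$, and so does their convex combination. ∎

### E Proof of Theorem 4

Let $\mathcal A$ be a set of storms of finite intensity that contains every storm exceeding one at some $t\in\{1,\ldots,T\}$, and hold $\mathcal A$ fixed as $\theta$ varies. The density of $\nu$ depends on $\theta$ through $\mu^{-k-1}e^{-kD/\mu}$. Its logarithmic derivative is $\ell=k\delta-k-1$, with $\mathrm E(\ell)=-1$ and $\mathrm E(\ell^2)=k+1$. The restriction of $\Pi$ to $\mathcal A$ is a regular model with score
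$$
S=\sum_{\phi\in\Pi\cap\mathcal A}\ell-\int_{\mathcal A}\ell\,d\nu .
$$
The data are a function of this restriction, so their score is $\mathrm E(S\mid Y_1,\ldots,Y_T)$ (van der Vaart, 1998, Section 25.5.2). For any square-integrable statistic $\hat N$, therefore,
$$
\frac{\operatorname{cov}(S,\hat N)^2}{\operatorname{var}\hat N}\le I_T\le\operatorname{var}S=\int_{\mathcal A}\ell^2d\nu. \tag{23}
$$

**Upper bound.** Take the smallest possible $\mathcal A$. A storm belongs to it when $v$ is below the largest of its at most $D+1$ Gaussian values in the window. The positive part of this maximum has mean at most $\{2\log(D+2)\}^{1/2}$. Thus
$$
\operatorname{var}S\le\kappa\mu^{-1}\mathrm E\big[(T+D)\,\ell^2\{2\log(D+2)\}^{1/2}\big]. \tag{24}
$$
Divide by $T$, let $T\to\infty$, and use dominated convergence as $\mu\to\infty$.

**Lower bound.** We construct a statistic that approximately counts the storms above a certain size. Fix $\gamma\in(0,1/2)$, on which constants may now depend, and take $\mu$ large. Put $n=\lceil\mu^{1-\gamma}\rceil$ and $\eta=\mu^{\gamma-1/2}$. Define $v_*$ by $\bar\Phi(v_*)=\eta$, so that $v_*\sim\{(1-2\gamma)\log\mu\}^{1/2}$. Call a storm *visible* if $v\le v_*+1$ and *strong* if $v\le v_*-1$. We shall use the inequality $\bar\Phi(v+1)\le e^{-v}\bar\Phi(v)$.

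*Step 1: block averages.* Let $F^\circ_t$ be the product of $\Phi(v)$ over the visible storms active at $t$. Then $|F_t-F_t^\circ|\le W_t$, where $W_t$ is the sum of $\bar\Phi(v)$ over the other active storms. Each term of $W_t$ is at most $\eta e^{-v_*}$, and $\mathrm E(W_t)\le C\eta e^{-v_*}$. The exponential formula for Poisson sums gives $\mathrm E\exp(e^{v_*}W_t/\eta)\le C$, so
$$
\Pr(W_t>\eta/4)\le C\exp(-e^{v_*}/4).
$$
Let block $j$ be $(jn,(j+1)n]$, and let $\bar B_j$ and $\bar F^\circ_j$ be averages over its integers. Call the block *bad* if $|\bar B_j-\bar F_j^\circ|>\eta/2$. By (12) and $n\eta^2\ge\mu^\gamma$, this has probability at most
$$
2\exp(-c\mu^\gamma)+Cn\exp(-e^{v_*}/4),
$$
which decays faster than any power of $\mu$.

*Step 2: detecting starts.* Put $X_j=I(\bar B_{j-1}-\bar B_{j+1}>\eta)$, and say that a *signal* occurs at $j$ if $X_j=1$ and $X_{j-1}=0$. Call the start of a visible storm *regular* if

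- the storm is strong;
- no other start or end of a visible storm, including its own end, lies within distance $5n$; and
- the product of $\Phi(v)$ over the other visible storms then active is at least $e^{-v_*/2}$.

Suppose that none of the blocks involved is bad. Since $F^\circ$ can decrease only at a visible start, $X_j=1$ implies that such a start lies in block $j-1$, $j$ or $j+1$. Conversely, a regular start in block $j$ gives
$$
\bar F^\circ_{j-1}-\bar F^\circ_{j+1}\ge e^{-v_*/2}\bar\Phi(v_*-1)\ge e^{v_*/2-1}\eta>2\eta,
$$
so $X_j=1$. Its isolation gives $X_{j-2}=0$. Each regular start therefore produces exactly one signal in blocks $j-1,j,j+1$, and these triples are disjoint for distinct regular starts. Every other signal lies within one block of an irregular visible start.

*Step 3: the counting error.* Divide the blocks into groups of $m=\lceil\mu/n\rceil$. Let $\Gamma_l$ be the number of signals minus the number of strong starts in group $l$. Enlarge the group by five blocks on each side. If the enlarged group has no bad block, Step 2 shows that $|\Gamma_l|$ is at most two, for boundary effects, plus four times its number of irregular visible starts.

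The number of starts in the enlarged group that are visible but not strong is Poisson with bounded mean. The number $N_l$ of all visible starts there is Poisson with mean at most $Cv_*$. Also
$$
\mathrm E(1/F_t)=\exp\left[\kappa\int_0^\infty\{1/\Phi(v)-1\}\,dv\right]\le C.
$$
By Mecke's formula and Markov's inequality, the probability that some strong start in the enlarged group is irregular is at most
$$
Cv_*\{v_*n/\mu+\Pr(D\le5n)+e^{-v_*/2}\}\le v_*^{-8}.
$$
Since $\|N_l\|_8\le Cv_*$, Hölder's inequality bounds the $L^4$ norm of the number of irregular strong starts by a constant. If there is a bad block, use $|\Gamma_l|\le m+N_l$ and Step 1. Altogether $\|\Gamma_l\|_4\le C$.

The stationary variables $\Gamma_l$ depend only on the sets $\mathcal A_l$ of storms that exceed one in the enlarged group, or are strong and start in it. For $l\ge3$, a storm in $\mathcal A_0\cap\mathcal A_l$ has $\delta\ge l-2$. The Gaussian maximum bound used in (24), applied to the at most $3\mu$ times in an enlarged group, gives
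$$
\nu(\mathcal A_0\cap\mathcal A_l)\le Cv_*\mathrm E\{(1+\delta)I(\delta\ge l-2)\}\le Cv_*e^{-cl}.
$$
Deleting the storms in this intersection makes $\Gamma_0$ and $\Gamma_l$ independent. Their strong mixing coefficient is therefore at most $Cv_*e^{-cl}$. Davydov's inequality bounds their covariance by a constant times $\|\Gamma_0\|_4^2$ times the square root of this coefficient. Hence
$$
\sum_{l\ge0}|\operatorname{cov}(\Gamma_0,\Gamma_l)|\le C\sum_{l\ge0}\min(1,v_*e^{-cl})^{1/2}\le C\log v_*. \tag{25}
$$

*Step 4: conclusion.* Consider the groups whose enlargements lie in $(0,T]$. Let $\hat N$ be their total number of signals, which is observable, and $N$ their total number of strong starts. Then $N$ is Poisson with mean $\Lambda$, where $\Lambda/T\to\kappa(v_*-1)/\mu$ as $T\to\infty$.

Add these strong storms to $\mathcal A$. Since $\mathrm E(\ell)=-1$, we have $\operatorname{cov}(S,N)=-\Lambda$. For large $T$, (24) gives $\operatorname{var}S\le C\Lambda$, and (25) gives
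$$
\operatorname{var}(\hat N-N)\le C\Lambda(\log v_*)/v_* .
$$
By the Cauchy–Schwarz inequality, both $|\operatorname{cov}(S,\hat N)|$ and $\operatorname{var}\hat N$ equal $\Lambda[1+O\{(\log v_*)^{1/2}v_*^{-1/2}\}]$. It follows from (23) that
$$
\liminf_{\mu\to\infty}\frac{\mu\,\underline I(\mu)}{(\log\mu)^{1/2}}\ge\kappa(1-2\gamma)^{1/2}.
$$
Letting $\gamma\to0$ completes the proof. ∎
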